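# Multi-class active learning when only the margin is smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ndjia Njike and Siebert (2022) give a multi-class active learner that reaches excess risk $\epsilon$ with $\tilde O(\epsilon^{-(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))})$ labels, when the marginal is doubling, the Tsybakov noise exponent is $\beta$, and the vector of class probabilities is $\alpha$-smooth relative to the marginal. We ask what happens if smoothness is required only of the Bayes label weighted by its margin. With two classes nothing changes. With three or more classes, $0<\alpha\beta\le d$ and a large enough noise constant, we prove that the minimax number of labels is, up to logarithmic factors, $\epsilon^{-a}$ with

$$a=\max\Big\{\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)},\ \frac{d-\alpha\beta}{\alpha\beta},\ 1\Big\}.$$

The original exponent thus survives exactly when $d/3\le\alpha\beta\le(d+\alpha)/2$. The third term holds for pools of any size, but disappears if a point can be labeled several times independently. We also determine the optimal pool size in the single-label model, and the label exponent when the full vector has any smoothness between $0$ and $\alpha$.

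## 1 Introduction

A nonparametric active learner saves labels by recognizing regions where one class leads by a clear margin. In the `MKAL` algorithm of Ndjia Njike and Siebert (2022), each examined point is stored with two pieces of information: an inferred label, and a lower bound on the gap between the two largest class probabilities. The noise assumption involves only this gap, and the rule for skipping a point uses only the stored bound. The smoothness assumption, however, constrains all $M$ class probabilities.

It is therefore natural to try to improve their theorem by assuming smoothness only of what the algorithm stores. We call this *margin smoothness*. For $M=2$ it is equivalent to the original assumption. We determine how far this improvement can go for $M\ge3$, in the range $0<\alpha\beta\le d$ and for a large enough noise constant. There are three regimes.

- If $\alpha\beta<d/3$, the rate cannot be kept. The label exponent increases as soon as the full vector is allowed to be less smooth than the margin.
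- If $d/3\le\alpha\beta\le(d+\alpha)/2$, a new algorithm keeps the rate with no further condition on the full vector and no doubling assumption.
- If $\alpha\beta>(d+\alpha)/2$, the label complexity rises to $1/\epsilon$. Repeated labels restore the original rate. So does any positive smoothness of the full vector, given a large enough pool.

The last regime bears on a design choice in `MKAL`, which learns about a point by querying its neighbors. Under margin smoothness alone, neighbors are polynomially less useful than repeated labels, however large the pool.

The lower bounds use one fixed doubling marginal. In the hard distributions even the sorted vector of class probabilities is smooth, and only the identity of the least likely class is irregular.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 states the lower and upper bounds, and Section 6 concludes. The proofs are in the Supplementary Materials.

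## 2 Related works

**Active learning with a smooth regression function.** For two classes under Hölder smoothness and a strong density assumption, the exponent $(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))$ is optimal (Minsker, 2012; Locatelli et al., 2017). Ndjia Njike and Siebert (2022) obtain it for several classes under the smoothness condition of Chaudhuri and Dasgupta (2014). Kpotufe et al. (2022) show that ties between Bayes labels can remove the gain over passive learning, and Ndjia Njike and Siebert (2023) treat cost-sensitive losses. These works assume that every class probability, or every expected cost, is smooth, and their exponents do not depend on $M$. Our hard distributions have a unique Bayes label everywhere.

**Learning without a smooth regression function.** In the binary case, smoothness can be replaced by conditions on the decision boundary. These include boundary fragments (Castro and Nowak, 2008; Locatelli et al., 2018) and box-counting conditions (Scott and Nowak, 2006; Dasarathy et al., 2015). Dasgupta and Freund (2023) give distribution-dependent bounds without smoothness, using background sampling to discover small regions of the opposite label. We know of no earlier analysis of margin smoothness for $M\ge3$.

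**Techniques.** Our first lower bound is an Assouad-type argument, as in Audibert and Tsybakov (2007). The second uses the familiar cost $1/\epsilon$ of finding a hidden region of mass $\epsilon$ (Dasgupta, 2005; Hanneke and Yang, 2015). The new step is to hide such a region although the margin decreases smoothly towards it.

The algorithm combines four known ideas:

- splitting cells until they appear pure (Dasgupta and Hsu, 2008);
- eliminating candidate classes (Kpotufe et al., 2022);
- flattening a tree by depth-first search (Herbster et al., 2008);
- Levin's strategy of running many cheap tests and few accurate ones (see Goldreich, 2017).

## 3 Notations and assumptions

### 3.1 General notations

Let $(\mathcal X,\rho)$ be a separable metric space, with closed balls $B(x,r)$ and open balls $B^\circ(x,r)$, and let $\mathcal Y=\{1,\dots,M\}$. A distribution on $\mathcal X\times\mathcal Y$ is given by its marginal $\mu$ and by $\eta_y(x)=P(Y=y\mid X=x)$. For $v\in\mathbb R^M$ put

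$$m_y(v)=v_y-\max_{i\ne y}v_i .$$

This function is concave and $2$-Lipschitz for $\|\cdot\|_\infty$. The *margin* at $x$ is $\zeta(x)=\max_y m_y(\eta(x))$, and a Bayes label $f^*(x)$ attains this maximum. With $\mathbf e_y$ the canonical basis, define

$$g(x)=\zeta(x)\,\mathbf e_{f^*(x)}=\big(m_y(\eta(x))_+\big)_{y\in\mathcal Y}.$$

The *regret* of class $y$ at $x$ is $r_y(x)=\max_i\eta_i(x)-\eta_y(x)$.

A classifier may break ties with an independent variable $U$, uniform on $[0,1)$. We write $\nu$ for the law of $(X,U)$. The excess risk of $f$ is $\mathcal E(f)=\mathbb E\,r_{f(X,U)}(X)$.

### 3.2 Assumptions

Throughout, $0<\alpha\le1$, $d\ge1$ is an integer, $0<\alpha\beta\le d$, and $L,C\ge1$. We write $\gamma=\alpha/d$ and $D=d/\alpha$, so that $0<\beta\le D$. A map $\varphi:\mathcal X\to\mathbb R^M$ is *$s$-smooth* if

$$\|\varphi(x)-\varphi(z)\|_\infty\le L\,\mu\big(B^\circ(x,\rho(x,z))\big)^{s}\qquad\text{for all }x\ne z\text{ in }\operatorname{supp}\mu .$$

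Ndjia Njike and Siebert (2022) make three assumptions.

**(H1) Noise.** $\mu(\zeta\le t)\le Ct^\beta$ for all $t>0$.

**(H2) Smoothness.** $\eta$ is $\gamma$-smooth.

**(H3) Doubling.** $\mu(B(x,r))\le C_{db}\,\mu(B(x,r/2))$ for all $x\in\mathcal X$ and $r>0$.

Under (H3), using closed balls in (H2) changes $L$ by at most a constant factor. We replace (H2) by the following condition.

**(MS) Margin smoothness.** $g$ is $\gamma$-smooth.

For $\theta\in[0,1]$, let $\mathcal P_\theta$ be the set of distributions that satisfy (H1) and (MS) and for which $\eta$ is $\theta\gamma$-smooth. The last requirement is vacuous for $\theta=0$, and the sets $\mathcal P_\theta$ shrink as $\theta$ grows.

### 3.3 Active learning procedure

The learner sees $w$ independent points with law $\mu$, and adaptively makes at most $n$ label requests at these points. We consider two models.

- In the *single-label* model, each pool point has one hidden label, drawn from $\eta$. This is the model of `MKAL`.
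- In the *relabeling* model, every request at $x$ returns a fresh draw from $\eta(x)$.

A learner is *$(\epsilon,\delta)$-successful* on a set of distributions if, for each of them, its output satisfies $\mathcal E\le\epsilon$ with probability at least $1-\delta$.

### 3.4 Specific notations

Our bounds involve the exponents

$$a_\theta=\frac{D+2\theta-\beta}{\beta+\theta},\qquad b_\theta=\frac{D+2\theta}{\beta+\theta}.$$

The label exponent of `MKAL` is $a_1$, and $b_1$ is the usual passive exponent.

The algorithm uses a working precision $\epsilon_0\in(0,1/2)$ and the sequences

$$t_j=2^{-j\gamma},\qquad \tau_j=\epsilon_0\,t_j^{-\beta}\qquad(j\ge0).$$

Note that $2^j=t_j^{-D}$, that $\tau_j\le\tau_{j+1}\le2\tau_j$, and that $2^jt_j^\beta$ is nondecreasing and at least $1$.

Let $J$ be the least index with $\tau_J\ge1$, and let $j_*<J$ be the largest index with $t_{j_*}\ge\tau_{j_*}$. Let $\Lambda=\lceil K\log(M/(\epsilon_0\delta))\rceil$, where $K$ is a large constant depending only on $\gamma$ and $\beta$. For $0\le j\le i\le J$ put

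$$\Delta_{j,i}=\max(t_j,\tau_i),\qquad k_{j,i}=\lceil\Lambda\Delta_{j,i}^{-2}\rceil,\qquad q_{j,i}=\lceil\Lambda\Delta_{j,i}/\tau_j\rceil .$$

## 4 The MSAL algorithm

The algorithm `MSAL` (Margin-Smooth Active Learning) works on a binary tree of cells. It has a *basic* version and a *marked* version. Its subroutines use disjoint parts of the pool, and every pool point is given its own variable $U$.

> **Algorithm 1: `MSAL`**
>
> 1. Build the tree with `Cells`.
> 2. In the basic version, open the root. In the marked version, run `Mark` and open the cells of level $j_*$ that it leaves unlabeled.
> 3. While some cell $A$ is open, close it and proceed as follows.
>    - If $A$ has level $J$, give it class $1$.
>    - Otherwise run `Screen`$(A)$. If a class survives, give that class to $A$. If none does, open the two children of $A$.
> 4. Return the resulting classifier.
>
> If the budget or the pool runs out, return an arbitrary classifier.

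### 4.1 Cells subroutine

This subroutine requests no labels. For $j=0,\dots,J$, take a set $S_j$ of $\Lambda2^j$ fresh pool points, called the *centers* of level $j$. The *parent* of a center in $S_{j+1}$ is its nearest neighbor in $S_j$. Let $c_J(x)$ be the nearest neighbor of $x$ in $S_J$, and let $c_j(x)$ be the ancestor of $c_J(x)$ in $S_j$. Ties are broken by index.

Number the members of $S_J$ from $0$ in depth-first order of this forest, and set

$$\pi(x,U)=\text{number of }c_J(x)+U .$$

The law of $\pi(X,U)$ has no atoms. We identify an interval of $[0,|S_J|)$ with its preimage under $\pi$. The descendants in $S_J$ of a center $c\in S_j$ have consecutive numbers. They therefore define an interval, possibly empty, which we call the *cluster* of $c$. A point $(x,U)$ lies in it if and only if $c_j(x)=c$.

Now take $\Lambda2^J-1$ fresh points, sort their values of $\pi$, and cut at every $\Lambda$-th value. The $2^J$ resulting intervals are the *cells* of level $J$. Merging consecutive pairs repeatedly gives the cells of levels $J-1,\dots,0$. We write $\bar\eta(Q)$ for the $\nu$-average of $\eta$ over a cell $Q$.

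### 4.2 Screen subroutine

Reserve $4\max_{j\le i\le J}2^ik_{j,i}$ pool points. For a cell $Q$ of level $i\ge j$, let $\hat\eta_j(Q)$ be the vector of label frequencies among the first $k_{j,i}$ reserved points in $Q$. These labels are requested only when needed.

> **Algorithm 2: `Screen`$(A)$, for a cell $A$ of level $j<J$**
>
> For each $i=j,\dots,J$, repeat $q_{j,i}$ times:
>
> 1. Draw uniformly a cell $Q\subset A$ of level $i$.
> 2. Discard every class $y$ with $m_y(\hat\eta_j(Q))<t_j-\Delta_{j,i}/4$.
>
> Return the classes that were never discarded.

### 4.3 Mark subroutine

This subroutine needs relabeling or $\theta>0$. For $j\le j_*$ and $c\in S_j$, let $\tilde\eta(c)$ be the vector of frequencies of $\lceil\Lambda t_j^{-2}\rceil$ labels, obtained as follows.

- With relabeling, they are all requested at $c$.
- With single labels and $\theta>0$, reserve for level $j$ that many batches of $\lceil\Lambda(2L/t_j)^{D/\theta}\rceil$ points each. Request the label of the nearest neighbor of $c$ in each batch.

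Let $L_\theta=L/(1-2^{-\theta\gamma})$. `Mark` goes through the levels $j=0,\dots,j_*$ and examines the centers that have no marked ancestor. It marks $c\in S_j$ with class $y$ if $m_y(\tilde\eta(c))\ge(L_1+4)t_j$. Each cell of level $j_*$ contained in the cluster of a marked center receives the class of that center.

## 5 Theoretical properties

### 5.1 Main idea

For $0<s\le0.1$, consider the vectors

$$(0.4,\ 0.4-s,\ 0.2+s)\qquad\text{and}\qquad(0.4,\ 0.2+s,\ 0.4-s).$$

They have the same Bayes label and the same margin $s$, so (MS) lets $\eta$ alternate between them on an arbitrarily fine scale. This creates two difficulties that are absent for $M=2$.

First, an error can have regret $0.2$ where the margin is nearly zero. Regions of very small margin must then be resolved, and this leads to the exponent $a_0$.

Second, the average of the two vectors is $(0.4,0.3,0.3)$ for every $s$. Labels at distinct points then carry no information about the margin. A small region of another class can be hidden at the place where $s$ approaches zero, and this leads to the exponent $1$.

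For this reason, `Screen` does not trust a large average margin. It searches each cell, at all scales, for evidence against each class.

### 5.2 Preliminary result

**Proposition 5.1.** *(H2) implies (MS) with $2L$ in place of $L$. If $M=2$, then (MS) implies (H2).*

*Proof.* The map $v\mapsto m_y(v)_+$ is $2$-Lipschitz. If $M=2$, then $\eta_1=1-\eta_2=(1+g_1-g_2)/2$. □

Thus $\mathcal P_1$ is the class defined by (H1) and (H2), up to a factor $2$ in $L$. When $M=2$, we have $\mathcal P_0=\mathcal P_1$.

### 5.3 Main results

**Theorem 5.1** (Lower bounds). *Let $M\ge3$, $C\ge(8M^2)^\beta$, $\delta<1/(4M)$ and $\theta\in[0,1]$. There are a compact set $\mathcal X\subset\mathbb R^d$, a marginal $\mu$ on it satisfying (H3) with $C_{db}=2$, and a constant $c_0=c_0(M,\gamma,\beta,\theta)>0$ with the following property. Suppose that $\epsilon\le c_0$ and that a learner is $(\epsilon,\delta)$-successful on the members of $\mathcal P_\theta$ with marginal $\mu$. Then:*

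1. *In both models, $n\ge c_0\,\epsilon^{-\max(a_\theta,a_1)}$.*
2. *In the single-label model, $w\ge c_0\,\epsilon^{-\max(b_\theta,b_1)}$.*
3. *In the single-label model with $\theta=0$, $n\ge c_0/\epsilon$ for every $w$.*

*These bounds remain true if the decreasing rearrangement of $\eta(x)$ is also required to be a $\gamma$-smooth function of $x$.*

**Theorem 5.2** (Upper bounds). *Let $\mathcal X$ be any separable metric space, $M\ge2$ and $\epsilon,\delta\in(0,1/2)$. For a suitable $\epsilon_0$, `MSAL` is $(\epsilon,\delta)$-successful in each of the following cases.*

1. *On $\mathcal P_0$ with single labels, the basic version uses*
$$n=\tilde O\big(\epsilon^{-\max(a_0,a_1,1)}\big),\qquad w=\tilde O\big(\epsilon^{-\max(b_0,b_1)}\big).$$
2. *On $\mathcal P_\theta$ with $\theta\in[0,1]$ and relabeling, the marked version uses $n=\tilde O(\epsilon^{-\max(a_\theta,a_1)})$ and the same $w$.*
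3. *On $\mathcal P_\theta$ with $\theta\in(0,1]$ and single labels, the marked version uses*
$$n=\tilde O\big(\epsilon^{-\max(a_\theta,a_1)}\big),\qquad w=\tilde O\big(\epsilon^{-b_0}+\epsilon^{-(2+D/\theta)/(\beta+1)}\big).$$

*Here $\tilde O$ hides a power of $\log(M/(\epsilon\delta))$ and a constant, both depending only on $\gamma,\beta,\theta,L,C$. Assumption (H3) is not needed.*

A direct computation shows that $a_\theta-a_1$ has the sign of $(1-\theta)(D-3\beta)$, and that $a_1\ge1$ if and only if $\beta\le(D+1)/2$. This gives the following summary.

**Corollary 5.1.** *Let $M$, $C$ and $\delta$ be as in Theorem 5.1. In the worst case over the space, and up to logarithmic factors, the minimax number of labels on $\mathcal P_\theta$ is $\epsilon^{-a}$, with $a$ given below. Bold entries are strictly larger than the exponent $a_1$ of `MKAL`.*

| Range | $\theta=1$ | $0<\theta<1$ | $\theta=0$, relabeling | $\theta=0$, single labels |
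|---|---|---|---|---|
| $0<\alpha\beta<d/3$ | $a_1$ | $\boldsymbol{a_\theta}$ | $\boldsymbol{a_0}$ | $\boldsymbol{a_0}$ |
| $d/3\le\alpha\beta\le(d+\alpha)/2$ | $a_1$ | $a_1$ | $a_1$ | $a_1$ |
| $(d+\alpha)/2<\alpha\beta\le d$ | $a_1$ | $a_1$ | $a_1$ | $\mathbf 1$ |

For example, with $\alpha=\beta=1$ and $d=6$, about $\epsilon^{-3.5}$ labels suffice under (MS) for two classes, while three classes require $\epsilon^{-5}$.

A passive learner is a single-label learner with $n=w$. Hence the passive exponent on $\mathcal P_0$ is $\max(b_0,b_1)$. This is always larger than $\max(a_0,a_1,1)$, so active learning keeps a polynomial advantage in all three regimes.

## 6 Conclusions and perspectives

For three or more classes, the smoothness assumption of Ndjia Njike and Siebert (2022) can be reduced to margin smoothness, with single labels and no change in the label exponent, exactly when $d/3\le\alpha\beta\le(d+\alpha)/2$. In the rest of the range $0<\alpha\beta\le d$, we have determined the loss up to logarithmic factors.

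Some questions remain open. The algorithm is given the parameters of the class. The lower bounds use a Cantor marginal, and the rates for the uniform marginal on a cube may differ. For $\theta>0$ we do not claim that our pool size is optimal. In the third regime, it would be interesting to know how the number of labels depends on the pool size when $\theta$ is small.

# Supplementary Materials

## A Proof of Theorem 5.1

Section A.1 defines the space. Section A.2 proves items 1 and 2, and Section A.3 proves item 3.

### A.1 Notations

Let
$$\mathcal X=\Big\{\sum_{i\ge1}3\omega_i4^{-i}:\ \omega\in\{0,1\}^{\mathbb N}\Big\},$$
placed on a coordinate axis of $\mathbb R^d$, and let $\mu$ be the law induced by independent fair digits $\omega_i$. A *cylinder* of level $j$ fixes the first $j$ digits. It has mass $2^{-j}$ and diameter $4^{-j}$, and lies at distance at least $2\cdot4^{-j}$ from its complement.

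If $4^{-j}\le r/2<4^{-j+1}$ with $j\ge1$, then $B(x,r/2)$ contains the level-$j$ cylinder of $x$, and $B(x,r)$ is contained in its level-$(j-1)$ cylinder. If $r/2\ge1$, both balls equal $\mathcal X$. So (H3) holds with $C_{db}=2$.

Let $\ell(x,z)$ be the length of the longest common prefix of $x\ne z$. The ball $B^\circ(x,\rho(x,z))$ contains a cylinder of level $\ell(x,z)+1$. As $L\ge1$, a map $\varphi$ is therefore $\theta\gamma$-smooth whenever

$$\|\varphi(x)-\varphi(z)\|_\infty\le\tfrac12\,t_{\ell(x,z)}^{\,\theta}\qquad\text{for all }x\ne z. \tag{1}$$

Put $\lambda=1/(8M^2)$. For classes $y\ne y'$ and $s,u\in(0,1/(4M)]$, define the probability vector

$$V(y,y',s,u)=\frac{1-s+u}{M}\mathbf 1+s\,\mathbf e_y-u\,\mathbf e_{y'}.$$

Since $M\ge3$, its top class is $y$ and its margin is $s$. Class $y'$ has regret $s+u$. Moreover,

$$\|V(y,y',s,u)-\mathbf 1/M\|_2\le s+u. \tag{2}$$

### A.2 Costly errors at small margin

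Since $\mathcal P_1\subset\mathcal P_\theta$, it is enough to prove, for every $\theta$, the bounds with exponents $a_\theta$ and $b_\theta$.

**Construction.** Let $j$ be the largest integer with $\lambda t_j^{\beta+\theta}/(8M)\ge\epsilon$. For small $\epsilon$ we have $j\ge1$, and $t:=t_j$ is of order $\epsilon^{1/(\beta+\theta)}$. Put $u=\lambda t^\theta$ and $h=\lceil\gamma\beta j\rceil\le j$.

Let $H$ be the cylinder with $h$ leading zeros, so that $t^\beta/2\le\mu(H)\le t^\beta$. It is the union of $G=2^{j-h}\ge t^{\beta-D}/2$ cylinders $H_1,\dots,H_G$ of level $j$. For $\sigma\in\mathcal Y^G$, with classes counted modulo $M$, set

$$\eta^\sigma(x)=\begin{cases}V(\sigma_k+1,\sigma_k,\lambda t,u)&\text{if }x\in H_k,\\ V(1,2,\lambda t_i,u)&\text{if }x\text{ has exactly }i<h\text{ leading zeros.}\end{cases}$$

**Smoothness.** Suppose that $\eta^\sigma(x)\ne\eta^\sigma(z)$, and let $\ell=\ell(x,z)$. Then $\ell<j$, and both points begin with $\min(\ell,h)$ zeros. So both margins are at most $\lambda t_\ell$.

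The values of $g$ therefore differ by at most $\lambda t_\ell$, and so do the sorted vectors. By (2), the values of $\eta^\sigma$ differ by at most $2\lambda t_\ell+2u\le4\lambda t_\ell^\theta$. All the smoothness requirements follow from (1).

**Noise.** The set $\{\zeta\le s\}$ is empty if $s<\lambda t$. Otherwise it is either $H$, or a cylinder of some level $i$ with $\lambda t_i\le s$, whose mass is $t_i^D\le t_i^\beta$. In both cases its mass is at most $(s/\lambda)^\beta\le Cs^\beta$. Hence (H1) holds.

**Information bound.** Let $\mathbb P_\sigma$ be the law of the learner's run under $\eta^\sigma$. Let $\mathbb P_{\sigma,k}$ be its law when $\eta^\sigma$ is replaced by $\mathbf 1/M$ on $H_k$. This second law does not depend on $\sigma_k$. Let $N_k$ be the number of independent labels obtained in $H_k$.

By (2), one label in $H_k$ has Kullback–Leibler divergence at most $M(2u)^2$ from the uniform law, because this divergence is bounded by the $\chi^2$ divergence. The chain rule gives

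$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma,k})\le4Mu^2\,\mathbb E_\sigma N_k .$$

Let $F_{k,y}$ be the fraction of $H_k\times[0,1)$ on which the output predicts $y$, and put $F_\sigma=G^{-1}\sum_kF_{k,\sigma_k}$. Under $\eta^\sigma$, we have $\mathcal E\ge u\,\mu(H)F_\sigma$. By Pinsker's inequality,

$$\mathbb E_\sigma F_{k,\sigma_k}\ge\mathbb E_{\sigma,k}F_{k,\sigma_k}-\sqrt{2Mu^2\,\mathbb E_\sigma N_k}.$$

Average over $\sigma$ and $k$. The first term on the right averages to $1/M$, since $\sum_yF_{k,y}=1$. If $\bar N$ is the average of $\mathbb E_\sigma N_k$, Jensen's inequality gives

$$\max_\sigma\mathbb E_\sigma F_\sigma\ge\frac1M-\sqrt{2Mu^2\bar N}.$$

Suppose that $\bar N\le1/(8M^3u^2)$. Then some $\sigma$ has $\mathbb E_\sigma F_\sigma\ge1/(2M)$, and hence $F_\sigma>1/(4M)$ with probability at least $1/(4M)>\delta$. On this event $\mathcal E>\lambda t^{\beta+\theta}/(8M)\ge\epsilon$, which contradicts success. Therefore $\bar N>1/(8M^3u^2)$.

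In both models $\bar N\le n/G$. So $n$ is at least a constant times $t^{\beta-D-2\theta}$, which is of order $\epsilon^{-a_\theta}$.

With single labels, $N_k$ is at most the number of pool points in $H_k$, so $\bar N\le w\,t^D$. Hence $w$ is at least a constant times $t^{-D-2\theta}$, which is of order $\epsilon^{-b_\theta}$. □

### A.3 A hidden margin

**Construction.** Let $j$ be the largest integer with $\lambda2^{-j}/4>\epsilon$. Then $2^j\ge\lambda/(8\epsilon)$, and $j\ge2$ for small $\epsilon$. Choose $N>j$ with $w^22^{-N}\le1/12$. For $0<s\le\lambda$, put

$$W(y,y',s)=V\big(y,y',s,\ 2M\lambda-(M-1)s\big).$$

The top coordinate of this vector is $p=(1+2M\lambda)/M$, whatever the value of $s$. By symmetry,

$$\frac1{M-1}\sum_{y'=2}^MW(1,y',s)=v^\circ:=\Big(p,\frac{1-p}{M-1},\dots,\frac{1-p}{M-1}\Big)\qquad\text{for every }s. \tag{3}$$

Let $I$ be a cylinder of level $j$. For $x\notin I$, let $\ell_I(x)<j$ be the length of the common prefix of $x$ and $I$. Let $\xi:\mathcal X\to\{2,\dots,M\}$ be constant on each cylinder of level $N$. Define

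$$\eta^{I,\xi}(x)=\begin{cases}W(2,1,\lambda t_j)&\text{if }x\in I,\\ W(1,\xi(x),\lambda t_{\ell_I(x)})&\text{if }x\notin I.\end{cases}$$

**Smoothness and noise.** Neither $g$ nor the sorted vector depends on $\xi$. Suppose that one of them differs at $x$ and $z$, and let $\ell=\ell(x,z)$. Then $\ell<j$, and the common prefix of $x$ and $z$ is a prefix of $I$. So both margins are at most $\lambda t_\ell$.

The values of $g$ differ by at most $\lambda t_\ell$, and the sorted vectors by at most $M\lambda t_\ell$. By (1), both maps are $\gamma$-smooth. The set $\{\zeta\le s\}$ is empty or is a cylinder of some level $i$ with $\lambda t_i\le s$, so (H1) holds as in Section A.2. Thus the distribution belongs to $\mathcal P_0$.

**Coupling.** Draw $I$ uniformly, and draw the values of $\xi$ independently and uniformly. Consider also a *reference run* of the learner, independent of $I$, in which all hidden labels have law $v^\circ$. Call its output $f^\circ$.

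With probability at least $11/12$, the pool points lie in distinct cylinders of level $N$. Condition on such a pool and on $I$, and integrate over $\xi$. By (3), the hidden labels outside $I$ are then independent with law $v^\circ$. We can therefore couple the true run and the reference run so that they share the pool, the internal randomness and, on this event, all labels outside $I$.

The two runs then coincide unless the reference run requests a label in $I$. This has probability at most $n2^{-j}$. So the true output equals $f^\circ$ except with probability $1/12+n2^{-j}$.

**Error of $f^\circ$.** Let $F$ be the $\nu$-mass of the set where $f^\circ$ predicts class $1$. The following bounds hold for every $\xi$.

- Suppose that $F\le1/2$. Outside the level-$2$ cylinder containing $I$, every class other than $1$ has regret at least $\lambda t_1\ge\lambda/2$. Hence $\mathcal E(f^\circ)\ge\lambda/8>\epsilon$ for every $I$.
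- Suppose that $F>1/2$. For at least a third of the cylinders $I$, class $1$ is predicted on at least a quarter of $I\times[0,1)$. Its regret on $I$ is at least $\lambda$. Hence $\mathcal E(f^\circ)\ge\lambda2^{-j}/4>\epsilon$ for these $I$.

The learner thus fails with probability at least $1/3-1/12-n2^{-j}$, on average over $(I,\xi)$. Since $\delta<1/12$, success requires $n\ge2^j/6\ge\lambda/(48\epsilon)$. □

## B Proof of Theorem 5.2

Section B.1 defines a favorable event, on which the rest of the argument takes place. Section B.2 shows that few cells are impure. Sections B.3 and B.4 bound the excess risk and the resources. Constants in $O(\cdot)$ depend only on $\gamma,\beta,\theta,L,C$. We take $K$ large enough that $J+1\le\Lambda$.

### B.1 Technical lemmas

For $p\in(0,1]$, let $B_p(x)$ be the closed ball around $x$ of radius $\inf\{r\ge0:\mu(B(x,r))\ge p\}$, or the whole space if this radius is infinite. It has mass at least $p$, while the corresponding open ball has mass at most $p$. This has two consequences.

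- The nearest neighbor of $x$ among at least $\Lambda/p$ independent points lies in $B_p(x)$, except with probability $e^{-\Lambda}$.
- If $\varphi$ is $s$-smooth, $x,z\in\operatorname{supp}\mu$ and $z\in B_p(x)$, then $\|\varphi(x)-\varphi(z)\|_\infty\le Lp^s$.

Let $Z$ be the set of $(x,U)$ such that $x\notin\operatorname{supp}\mu$ or $c_J(x)\notin B_{2^{-J}}(x)$. Given a cell $A$ of level $j$, call a subcell $Q$ of level $i$ *$y$-deficient* if

$$m_y(\bar\eta(Q))<t_j-\Delta_{j,i}/2 .$$

We regard all estimates and random draws as generated in advance, whether or not the algorithm uses them.

**Lemma B.1.** *If $K$ is large enough, the following hold together with probability at least $1-\delta$.*

- **(E1)** *The parent of each $c\in S_{j+1}$ lies in $B_{2^{-j}}(c)$, and $\nu(Z)\le\epsilon_0t_J2^{-J-2}$.*
- **(E2)** *For each $j$, at most $O(\Lambda2^jt_j^\beta)$ centers $c\in S_j$ have $\zeta(c)\le(4L_1+12)t_j$.*
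- **(E3)** *Each cell of level $j$ has mass between $2^{-j-1}$ and $2^{-j+1}$.*
- **(E4)** *For $j\le i$, each cell $Q$ of level $i$ contains at least $k_{j,i}$ reserved points, and $\|\hat\eta_j(Q)-\bar\eta(Q)\|_\infty\le\Delta_{j,i}/16$.*
- **(E5)** *For each cell $A$ of level $j<J$, each $i\ge j$ and each $y$: if a proportion at least $\tau_j/\Delta_{j,i}$ of the level-$i$ subcells of $A$ are $y$-deficient, then `Screen`$(A)$ draws one of them.*
- **(E6)** *In the marked version, $\|\tilde\eta(c)-\eta(c)\|_\infty\le t_j$ for all $c\in S_j$ and $j\le j_*$.*

*Proof.* By separability, all pool points lie in $\operatorname{supp}\mu$ almost surely.

(E1) Each parent condition fails with probability at most $e^{-\Lambda}$. Also $\mathbb E\,\nu(Z)\le e^{-\Lambda}$, so $\nu(Z)\le e^{-\Lambda/2}$ except with probability $e^{-\Lambda/2}$. This is small enough for large $K$, since $2^J\le2\epsilon_0^{-D/\beta}$.

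(E2) By (H1), the count is binomial with mean at most $C(4L_1+12)^\beta\Lambda2^jt_j^\beta$. This bound is at least $\Lambda$. By Chernoff's inequality, the count exceeds twice the bound with probability at most $e^{-\Lambda/3}$.

(E3) The mass of a level-$J$ cell is distributed as the $\Lambda$-th smallest of $\Lambda2^J-1$ independent uniform variables. By Chernoff's inequality, it leaves the stated range with probability at most $2e^{-\Lambda/12}$. Summing gives the claim at the other levels.

(E4) Given (E3), the expected number of reserved points in $Q$ is at least $2k_{j,i}$. Also $k_{j,i}\ge\Lambda/4$, because $\Delta_{j,i}\le2$. So there are too few points with probability at most $e^{-\Lambda/16}$. If the reserved points are extended to an infinite sequence, the first $k_{j,i}$ labels in $Q$ are independent with law $\bar\eta(Q)$. By Hoeffding's inequality, each coordinate is inaccurate with probability at most $2e^{-\Lambda/128}$.

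(E5) The failure probability is at most $\exp(-q_{j,i}\tau_j/\Delta_{j,i})\le e^{-\Lambda}$.

(E6) With relabeling, apply Hoeffding's inequality. Otherwise, each selected neighbor $z$ satisfies $\|\eta(z)-\eta(c)\|_\infty\le t_j/2$, except with probability $e^{-\Lambda}$. The neighbors come from different batches, so their labels are independent given the pool. Apply Hoeffding's inequality with deviation $t_j/2$.

In total there are $O(\Lambda^2M\epsilon_0^{-K_1})$ bad events, where $K_1$ and the implied constant depend only on $\gamma$ and $\beta$. Each has probability at most $2e^{-\Lambda/128}$. A union bound concludes. □

From now on we assume (E1)–(E6). Summing along the chain $x,c_J(x),\dots,c_j(x)$ gives, for $(x,U)\notin Z$,

$$\|g(x)-g(c_j(x))\|_\infty\le L_1t_j,\qquad\text{and, if }\theta>0,\quad\|\eta(x)-\eta(c_j(x))\|_\infty\le L_\theta t_j^\theta. \tag{4}$$

Since $\zeta=\|g\|_\infty$, the first bound also controls differences of margins.

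Every cell $Q$ satisfies $2\nu(Z)/\nu(Q)\le t_J$. As $m_y$ is concave and $m_y(\eta)$ takes values in $[-1,1]$, we have for all cells $Q\subset A$:

$$m_y(\eta)\ge s\ \text{ on }A\setminus Z\quad\Longrightarrow\quad m_y(\bar\eta(Q))\ge s-t_J. \tag{5}$$

### B.2 Counting impure cells

A cell $A$ of level $j$ is *pure* if some class $y$ satisfies $m_y(\eta)\ge2t_j$ on $A\setminus Z$.

A marking of the centers of levels $0,\dots,j$ is *admissible* if, for $c\in S_i$,

- $\zeta(c)\ge(L_1+2)t_i$ when $c$ is marked;
- $\zeta(c)\le(L_1+6)t_i$ when $c$ is unmarked.

The *ideal* marking, which marks $c$ exactly when $\zeta(c)>(L_1+6)t_i$, is admissible at all levels. By (E6), the rule of `Mark`, applied to all centers of level at most $j_*$, is also admissible, and it marks $c$ with class $f^*(c)$. Skipping the descendants of marked centers does not change the union of the marked clusters.

The *frontier* $\mathcal F_j$ consists of the centers of level at most $j$ that have no marked proper ancestor and are either marked or of level $j$. Their clusters partition $[0,|S_J|)$.

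**Lemma B.2.** *For every admissible marking of the levels $0,\dots,j$:*

1. *For $i\le j$, at most $O(\Lambda2^it_i^\beta)$ centers of level $i$ have no marked proper ancestor. Hence $|\mathcal F_j|=O(\Lambda^22^jt_j^\beta)$.*
2. *A cell of level at least $j$ contained in the cluster of a marked $c\in\mathcal F_j$ is pure, with class $f^*(c)$.*
3. *All but $O(\Lambda^22^jt_j^\beta)$ cells of level $j$ are contained in such a cluster.*

*Proof.* 1. Level $0$ has $\Lambda$ centers. If $c\in S_i$ has an unmarked parent, then (E1) gives $\zeta(c)\le(L_1+6+L)t_{i-1}\le(4L_1+12)t_i$. Apply (E2), and sum over $i\le j$.

2. Let $c$ have level $i\le j$, and put $y=f^*(c)$. By (4), we have $g_y\ge2t_i>0$ on the cluster of $c$ outside $Z$. There $m_y(\eta)=g_y$.

3. Cells and clusters are intervals, so at most $2|\mathcal F_j|$ cells of level $j$ are contained in no cluster of the frontier. By (4), the clusters of its unmarked members lie in $Z\cup\{\zeta\le(2L_1+6)t_j\}$. This set has mass $O(t_j^\beta)$, by (H1) and because $\nu(Z)\le\epsilon_0\le2t_J^\beta$. By (E3), it contains $O(2^jt_j^\beta)$ cells of level $j$. □

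Applying the lemma to the ideal marking gives:

$$\text{level }j\text{ has }O(\Lambda^22^jt_j^\beta)\text{ impure cells, of total mass }O(\Lambda^2t_j^\beta). \tag{6}$$

### B.3 Excess risk

**Lemma B.3.** *Let $A$ be a cell of level $j<J$.*

1. *If $m_y(\bar\eta(Q))\ge t_j-\tau_j/8$ for all cells $Q\subset A$, then $y$ survives `Screen`$(A)$. In particular, a pure cell is never split.*
2. *Let $\iota_i(A)$ be the total mass of the impure level-$i$ cells in $A$. If $y$ survives, then*
$$\int_Ar_y\,d\nu\le\nu(A\cap Z)+(8J+9)\,\tau_j\,\nu(A)+2\sum_{i=j}^J\tau_i\,\iota_i(A).$$

*Proof.* By (E4), each $m_y(\hat\eta_j(Q))$ is within $\Delta_{j,i}/8$ of $m_y(\bar\eta(Q))$. Since $\Delta_{j,i}\ge\tau_j$, the first statement follows. A pure cell satisfies its hypothesis by (5).

Now suppose that $y$ survives. Drawing a $y$-deficient cell would have discarded $y$. By (E5), the proportion of $y$-deficient cells among the level-$i$ subcells of $A$ is therefore less than $\tau_j/\tau_i$. By (E3), their total mass is at most $4\nu(A)\tau_j/\tau_i$.

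Let $Q\subset A$ be a level-$i$ cell that is pure, with class $y^*$, and is not $y$-deficient. We have $r_y=(\eta_{y^*}-\eta_y)+r_{y^*}$, and $r_{y^*}$ vanishes on $Q\setminus Z$. Moreover,

$$\bar\eta_{y^*}(Q)-\bar\eta_y(Q)\le\big(-m_y(\bar\eta(Q))\big)_+\le(\Delta_{j,i}/2-t_j)_+\le\tau_i .$$

Hence

$$\int_Qr_y\,d\nu\le\tau_i\,\nu(Q)+\nu(Q\cap Z). \tag{7}$$

For a point of $A$, let $T$ be the first level $i\in\{j,\dots,J\}$ at which its cell is pure and not $y$-deficient. Put $T=J+1$ if there is none. For $i\le J$, the set $\{T=i\}$ is a union of level-$i$ cells satisfying (7). The same inequality holds on $\{T=J+1\}$, because $r_y\le1\le\tau_{J+1}$. Therefore

$$\int_Ar_y\,d\nu\le\nu(A\cap Z)+\tau_j\nu(A)+\sum_{i=j}^J\tau_{i+1}\,\nu(T=i+1).$$

If $T=i+1$, the level-$i$ cell of the point is impure or $y$-deficient. So $\nu(T=i+1)\le\iota_i(A)+4\nu(A)\tau_j/\tau_i$. Conclude with $\tau_{i+1}\le2\tau_i$. □

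In both versions of the algorithm,

$$\text{level }j\text{ has }O(\Lambda^22^jt_j^\beta)\text{ opened cells, of total mass }O(\Lambda^2t_j^\beta). \tag{8}$$

At the starting level, this is trivial for the root and follows from Lemma B.2(3) in the marked version. At later levels, every opened cell has an impure parent, so (6) applies.

The cells labeled by `Mark` have zero regret outside $Z$, by Lemma B.2(2). An opened cell $A$ of level $J$ contributes at most $\nu(A)\le\tau_J\nu(A)$. Lemma B.3(2) covers all the other labeled cells. The labeled cells are disjoint and $\tau_jt_j^\beta=\epsilon_0$, so (6) and (8) give

$$\mathcal E\le\nu(Z)+O(J)\sum_{j=0}^J\tau_j\Lambda^2t_j^\beta+O(1)\sum_{i=0}^J\tau_i\Lambda^2t_i^\beta=O(\Lambda^4\epsilon_0).$$

Choose $\epsilon_0=\epsilon/\big(K_2\log^4(M/(\epsilon\delta))\big)$ with $K_2$ a large constant. Then $\mathcal E\le\epsilon$. It remains to prove the stated bounds on $n$ and $w$ with $\epsilon_0$ in place of $\epsilon$.

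### B.4 Label complexity and pool size

Put $t_*=\epsilon_0^{1/(\beta+1)}$. Then $t_*\le t_{j_*}<2t_*$ and $\epsilon_0^{1/\beta}/2\le t_J\le\epsilon_0^{1/\beta}$.

Screening one cell of level $j$ uses at most

$$\sum_{i=j}^Jq_{j,i}k_{j,i}=O\Big(\frac{\Lambda^3}{\tau_j\max(t_j,\tau_j)}\Big) \tag{9}$$

labels. By (8), level $j$ therefore costs $O(\Lambda^5\Phi(t_j))$, where

$$\Phi(t)=\begin{cases}t^{2\beta-D-1}/\epsilon_0&\text{if }t\ge t_*,\\ t^{3\beta-D}/\epsilon_0^2&\text{if }t\le t_*.\end{cases}$$

The function $\Phi$ is continuous and is a power function on each side of $t_*$. Its maximum on an interval is thus attained at an endpoint or at $t_*$. We have

$$\Phi(1)=\epsilon_0^{-1},\qquad\Phi(t_*)=\epsilon_0^{-a_1},\qquad\Phi\big(\epsilon_0^{1/(\beta+\theta)}\big)=\epsilon_0^{-a_\theta}\quad(0\le\theta\le1). \tag{10}$$

**Basic version.** Here $t_j$ ranges over $[t_J,1]$. By (10), the total number of labels is $O(\Lambda^6\epsilon_0^{-\max(a_0,a_1,1)})$.

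**Marked version.** By Lemma B.2(1), `Mark` uses

$$O\Big(\Lambda^2\sum_{j\le j_*}t_j^{\beta-D-2}\Big)=O(\Lambda^3\epsilon_0^{-a_1})$$

labels. Screening takes place only for $t_j\in[t_J,2t_*]$, so it costs $O(\Lambda^6\epsilon_0^{-\max(a_0,a_1)})$. This proves the label bound for $\theta=0$.

For $\theta>0$ we improve the count at the deep levels. Let $j_\theta$ be the least index with $(2L_\theta+2)t_{j_\theta}^\theta\le\tau_{j_\theta}/8$. Then $j_\theta>j_*$, and $t_{j_\theta}$ is of order $\epsilon_0^{1/(\beta+\theta)}$. By (10), the levels up to $j_\theta$ cost $O(\Lambda^6\epsilon_0^{-\max(a_\theta,a_1)})$. If $j_\theta\ge J$, no other level is screened.

Otherwise, consider the frontier $\mathcal F_{j_\theta}$ of the ideal marking. Let $A$ be a cell of level $j$, with $j_\theta\le j<J$, contained in the cluster of some $c\in\mathcal F_{j_\theta}$. We claim that $A$ is not split.

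- If $c$ is marked, then $A$ is pure by Lemma B.2(2).
- If $c$ is unmarked, it has level $j_\theta$. Put $y=f^*(c)$. By (4) and (5), every cell $Q\subset A$ satisfies
$$m_y(\bar\eta(Q))\ge-2L_\theta t_{j_\theta}^\theta-t_J\ge t_j-(2L_\theta+2)t_{j_\theta}^\theta\ge t_j-\tau_j/8 .$$

In both cases Lemma B.3(1) proves the claim. So at most $2|\mathcal F_{j_\theta}|$ cells are split at each level $j\ge j_\theta$. By Lemma B.2(1) and (9), each level beyond $j_\theta$ costs

$$O\big(|\mathcal F_{j_\theta}|\,\Lambda^3\tau_{j_\theta}^{-2}\big)=O\big(\Lambda^5\Phi(t_{j_\theta})\big)=O(\Lambda^5\epsilon_0^{-a_\theta}).$$

This proves the label bounds in items 2 and 3.

**Pool size.** `Cells` uses $O(\Lambda2^J)=O(\Lambda\epsilon_0^{-b_0})$ points. Since $\Delta_{j,i}\ge\max(t_i,\tau_i)$, `Screen` reserves

$$O\Big(\Lambda\max_{t\in[t_J,1]}\min\big(t^{-D-2},\ t^{2\beta-D}\epsilon_0^{-2}\big)\Big)=O\big(\Lambda\epsilon_0^{-\max(b_0,b_1)}\big)$$

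points, the maximum being attained at $t_J$ or $t_*$. With relabeling, `Mark` needs no further points. With single labels and $\theta>0$, its batches contain $O(\Lambda^3t_*^{-2-D/\theta})$ points in total. Since $(2+D/\theta)/(\beta+1)\ge b_1$, this gives the pool size in item 3 and completes the proof. □
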